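# Quantum network nonlocality always becomes Bell nonlocality when copies of the sources are rewired

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum correlations in the triangle network are nonclassical only if the sources are assumed to be independent. They have therefore been regarded as different in kind from Bell nonlocality. Here we show that such correlations always give rise to an ordinary Bell violation. Let $P$ be a finite-outcome quantum distribution in any causal structure with parentless latent variables, at Euclidean distance $\delta>0$ from the classical set. Let each source fire $N\ge\delta^{-2}$ times, and let each party choose the relative delays of its incoming systems, together with a value for any observed parents. Then the original states and measurements violate an explicit Bell inequality, so the experiment has no faithful classical causal model.

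For networks without inputs we prove more. Suppose the copies are grouped by uniformly random permutations, independent of the hidden variable, and each party learns only its own grouping. Then the frequencies produced by any Bell-local model are close to the classical network set, except with probability exponentially small in $N$. No independence of sources or of runs is assumed. Finally, for tests that read only closed triangles, no fixed number of copies or of wirings detects all quantum triangle nonlocality.

## 1 Introduction

Bell's theorem [1] excludes a classical explanation of certain quantum correlations within the causal structure suggested by relativity. Wood and Spekkens [2] showed that other causal structures succeed only through *fine-tuning*, in which causal connections exist but special parameter values conceal them. Cavalcanti [3] extended the argument to Kochen-Specker (KS) contextuality, and Pearl and Cavalcanti [4] proved it for any number of parties.

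Network nonlocality [5–7] appears to have a weaker standing. In the triangle network, three parties share three bipartite sources and have no measurement choices. Some quantum distributions cannot be produced by independent classical sources. But one classical variable shared by all three parties reproduces any distribution, and a generic distribution has no conditional independence for this model to conceal. For this reason Pearl and Cavalcanti set the triangle apart from Bell nonlocality and KS contextuality, and asked what the distinction consists in. Khanna, Pusey and Colbeck [8] call such correlations *spurious*. Weilenmann, Budroni and Navascués [9] showed that even independent sources are not enough, since devices that count the runs can fake nonclassicality in networks without inputs.

In this work we show that the distinction is a matter of the number of copies. A party who receives several copies from each of its sources can choose which ones to measure together. This choice is a measurement setting, and we prove three things about it.

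1. It turns every nonclassical quantum distribution, in every causal structure with parentless latent variables, into the violation of a standard Bell inequality (Theorem 1).
2. In networks without inputs, random permutations of the copies force the frequencies of an arbitrary Bell-local model to approach the classical network set (Theorem 2). As a result, a classical simulation of a nonclassical distribution needs an amount of hidden influence proportional to the number of runs.
3. The number of copies needed is unbounded, already for quantum distributions in the triangle, if only closed triangles are read (Theorem 3).

The closest earlier work is a recent preprint by Plávala [10]. It trades source independence for locality and a free choice of routing, and expresses the existence of a single-source model as a linear program. The idea of making the routing a setting is due to that work.[^1] The contribution here is to prove that the trade is possible for every nonclassical distribution, using only that distribution, and to give quantitative bounds.

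Rewired networks also appear in Ref. [11] and, as a proof device, in the inflation technique [12]. Navascués and Wolfe [13] proved that inflation detects every nonclassical distribution, and our quadratic witness follows theirs. Their result excludes models that assign an outcome to each tuple of copies regardless of how the other copies are grouped. This is a noncontextuality assumption, and a Bell-local model need not satisfy it. Direct connections with Bell scenarios were known for particular structures [5, 14], and Ref. [15] showed that partial source independence suffices for particular distributions.

Section 2 reviews causal models, and Section 3 defines rewired experiments. The results are stated in Section 4, illustrated with the triangle in Section 5, and proved in Section 6. Section 7 discusses consequences and limitations.

[^1]: Only excerpts of Ref. [10] were available to us, so our comparison is limited to its stated method.

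## 2 Causal models

A *causal structure* $\mathcal G$ is a finite directed acyclic graph with observed and latent nodes. Unless stated otherwise, the latent nodes have no parents. We call them *sources* and number them $s=1,\dots,n$. The observed nodes $v\in V$ are called *parties*.

Party $v$ has a finite outcome set $\mathcal O_v$, observed parents $\mathrm{Pa}(v)$ and latent parents $S(v)$. We assume that every source has a child. Adding a trivial private source where needed, we also assume that every $S(v)$ is nonempty. A *network* is a causal structure in which no party has observed parents. Networks with inputs are causal structures in which the inputs are observed nodes. We write $\mathcal O=\prod_v\mathcal O_v$.

**Definition 1 (Classical and quantum distributions).** A distribution $P$ on $\mathcal O$ is *classical* if
$$
P(b)=\int\prod_s \pi_s(d\lambda_s)\prod_v P\big(b_v\mid b_{\mathrm{Pa}(v)},\lambda_{S(v)}\big)
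\tag{1}
$$
for some probability measures $\pi_s$ and response functions. It is *quantum* [16] if
$$
P(b)=\operatorname{tr}\Big[\bigotimes_s\rho_s\;\bigotimes_v M_v^{\,b_v\mid b_{\mathrm{Pa}(v)}}\Big],
\tag{2}
$$
where $\rho_s$ has one subsystem for each child of $s$, and each $M_v^{\,\cdot\mid y}$ is a POVM on the subsystems received by $v$.

Let $\mathcal L$ be the set of classical distributions, and let
$$
\delta(P)=\inf_{Q\in\mathcal L}\|P-Q\|.
$$
All norms are Euclidean, and $e_b$ denotes the point mass at $b$.

**Proposition 1 (Rosset, Gisin and Wolfe [17]).** *The latent variables in (1) may be taken to have bounded finite cardinality, and $\mathcal L$ is closed. In particular, $P$ is nonclassical if and only if $\delta(P)>0$.*

In a *Bell scenario*, party $v$ has a setting $X_v$ and an outcome $A_v$. Following Ref. [4], we call their distribution $\mathcal P$ a *phenomenon*.

**Definition 2 (Factorisability).** A phenomenon is *factorisable*, or *Bell-local*, if
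$$
\mathcal P(\boldsymbol A\mid\boldsymbol X)=\sum_\Lambda P(\Lambda)\prod_vP(A_v\mid\Lambda X_v)
\tag{3}
$$
for all settings $\boldsymbol X$ that occur.

The variable $\Lambda$ is available to all parties and is independent of the settings. For finite alphabets, every factorisable model is a mixture of deterministic models $A_v=f_v(X_v)$.

A classical causal model for a phenomenon, on any directed acyclic graph, is *faithful* if every conditional independence of the phenomenon is a d-separation in the graph.

**Proposition 2 (Pearl and Cavalcanti [4], for independent settings).** *A no-signalling phenomenon with mutually independent settings that has a faithful classical causal model is factorisable.*

This case has a short proof, which does not use the additional symmetry clause that Ref. [4] imposes for KS scenarios. Each $X_v$ is independent of the other parties' settings and outcomes. By faithfulness it shares no ancestor with them, where a node counts as its own ancestor. Write each node as a function of independent noise variables attached to its ancestors. Let $U_v$ collect those of $X_v$, and let $\Lambda$ collect those belonging to no $U_v$. The $U_v$ are disjoint, $X_v$ is a function of $U_v$, and $A_v$ is a function of $(U_v,\Lambda)$. Conditioning on the settings gives (3).

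## 3 Causal framework for rewired experiments

Let each source emit $N$ copies, labelled by $\mathbb Z_N$. Let $H$ be either the group of cyclic shifts of $\mathbb Z_N$, which we call *delays*, or the group of all its permutations, which we call *shuffles*. For each party fix a reference source $s_v\in S(v)$.

**Definition 3 (Rewired scenario).** A *wiring* of party $v$ is a family $w_v=(w_{v,s})_{s\in S(v)}$ of elements of $H$, with $w_{v,s_v}$ the identity. The *rewired scenario* is the Bell scenario in which $v$ has the setting $X_v=(w_v,y_v)$, where $y_v$ is a value of $\mathrm{Pa}(v)$. Its outcome is a string $A_v=(A_v(j))_{j\in\mathbb Z_N}$ with entries in $\mathcal O_v$.

In a network there is no $y_v$, and the wiring is the whole setting.

**Definition 4 (Rewired experiment).** Given a realisation (2), source $s$ emits $\rho_s^{\otimes N}$. For each $j$, party $v$ applies $M_v^{\,\cdot\mid y_v}$ to the copies $w_{v,s}(j)$, $s\in S(v)$, and records the result as $A_v(j)$.

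The parties do not communicate, so the rewired experiment satisfies no-signalling.

Some wirings fit together into $N$ disjoint instances of the original structure. For $\sigma=(\sigma_1,\dots,\sigma_n)\in H^n$, put
$$
w_{v,s}(\sigma)=\sigma_s\sigma_{s_v}^{-1}.
\tag{4}
$$
We call such wirings *consistent*. Under them, *run* $t$ consists of copy $\sigma_s(t)$ of each source $s$. Its outcome $a^t\in\mathcal O$, and the *frequency vector* $F$ of all the runs, are
$$
a^t_v=A_v\big(\sigma_{s_v}(t)\big),\qquad F=\frac1N\sum_{t\in\mathbb Z_N}e_{a^t}.
\tag{5}
$$
A party's wiring tells it which of its copies belong together. It does not tell it the number $t$ of the run they belong to. This is the property that the proofs of Theorems 1 and 2 exploit.

Given a target distribution $P$, define
$$
\mathcal B_P=\sum_{b\in\mathcal O}\frac1{|H|^n}\sum_{\sigma\in H^n}
\mathbb E\Big[\big(F(b)-P(b)\big)^2\;\Big|\;X_v=\big(w_v(\sigma),b_{\mathrm{Pa}(v)}\big)\ \forall v\Big].
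\tag{6}
$$
This is linear in $\mathcal P(\boldsymbol A\mid\boldsymbol X)$, so it is a standard Bell expression. For a network it equals $\mathbb E\|F-P\|^2$.

To estimate (6), the parties may choose their settings locally and uniformly, and later keep the trials with consistent wirings. This selection depends only on the settings. Two tuples $\sigma,\sigma'$ give the same wirings exactly when $\sigma_s^{-1}\sigma'_s$ is constant on each connected component of the source–party graph. If there are $\nu$ components, the fraction of trials kept is therefore
$$
|H|^{-r},\qquad r=\sum_v|S(v)|-|V|-n+\nu .
$$
For delays the overhead is polynomial in $N$. If the source–party graph has no cycles, then $r=0$.

## 4 Main results

**Theorem 1.** *Let $\mathcal G$ be a causal structure with parentless latent nodes, and let $P$ be a distribution on $\mathcal O$. For delays or shuffles, and for every $N$, each factorisable phenomenon in the rewired scenario satisfies*
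$$
\mathcal B_P\ \ge\ \delta(P)^2 .
\tag{7}
$$
*The rewired experiment of any quantum realisation of $P$ gives*
$$
\mathcal B_P=\frac{1-\|P\|^2}{N}.
\tag{8}
$$
*Hence, if $P$ is nonclassical, this experiment violates the Bell inequality (7) for every $N\ge\delta(P)^{-2}$.*

For a connected network, every distribution $P$ defines a phenomenon on the consistent wirings,
$$
P^{[N]}\big(\boldsymbol A\mid w(\sigma)\big)=\prod_tP(a^t).
$$
It is well defined because the wirings determine $\sigma$ up to a renumbering of the runs. Theorem 1 has the following consequences.

**Corollary 1.** *In a connected network, $P$ is classical if and only if $P^{[N]}$ is Bell-local for every $N$.*

**Corollary 2.** *Let $P$ be quantum and nonclassical, and let $N\ge\delta(P)^{-2}$. The rewired experiment, with independent uniform settings, has no faithful classical causal model on any graph.*

**Corollary 3.** *Regard $\rho=\bigotimes_s\rho_s$ as a state of the parties. If $\rho^{\otimes N}$ is Bell-local for all POVMs and all $N$, then every distribution (2) obtained from these sources is classical.*

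Theorem 1 constrains an average. The next theorem constrains the frequencies seen in a single trial, and does so for all target distributions at once.

**Theorem 2.** *Let $\mathcal G$ be a network with $n$ sources. Let $\sigma_1,\dots,\sigma_n$ be independent uniform shuffles, and give party $v$ the setting $w_v(\sigma)$. Let $\varepsilon>0$, and let $\mathcal K$ be a convex set of distributions with $\delta(R)\ge\varepsilon$ for all $R\in\mathcal K$. Then every factorisable model satisfies*
$$
\Pr[F\in\mathcal K]\ \le\ \exp\!\Big(-\frac{N}{\lceil 9/\varepsilon^2\rceil^{\,n}}\Big).
\tag{9}
$$
*In particular,*
$$
\Pr[\delta(F)\ge\varepsilon]\ \le\ (N+1)^{|\mathcal O|}\exp\!\Big(-\frac{N}{\lceil 9/\varepsilon^2\rceil^{\,n}}\Big).
\tag{10}
$$

The model in Theorem 2 may correlate all the sources, and each party may process its $N$ measurements jointly. Nevertheless, let $g\le0$ be any continuous inequality valid on $\mathcal L$, linear or not. By (10) and compactness, for each $\eta>0$ the probability that $g(F)\ge\eta$ is exponentially small, uniformly over all factorisable models.

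Reference [4] suggests treating fine-tuning as a cost of classical simulation. Theorem 2 determines the order of one such cost. By a *simulation* of $P$ we mean a joint distribution of uniform shuffles $\sigma$, a variable $\Lambda$ and outcomes $\boldsymbol A$ with two properties. First, the runs are independent with law $P$. Second,
$$
P(\boldsymbol A\mid\Lambda\sigma)=\prod_vP\big(A_v\mid\Lambda,w_v(\sigma)\big).
$$
Here $\Lambda$ may be correlated with $\sigma$, as it is when it includes messages, or retrocausal or superdeterministic influences. Following Ref. [18], we measure this by the mutual information $I(\Lambda:\sigma)$, in nats.

**Corollary 4.** *Let $P$ be nonclassical in a network with $n$ sources, and let $\kappa=\lceil36/\delta(P)^2\rceil^{-n}$. Every simulation of $P$ has*
$$
I(\Lambda:\sigma)\ \ge\ \kappa N-1 .
$$
*A protocol that reproduces these statistics using shared randomness and a public transcript of $\ell$ bits must have $\ell\ln2\ge\kappa N-1$.*

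Taking $\Lambda=\boldsymbol A$ gives a simulation with $I(\Lambda:\sigma)\le N\ln|\mathcal O|$. The least mutual information is thus zero for classical $P$, and of order $N$ for every other $P$.

The last result limits how small the test can be. In the triangle network, a *closed triangle* is a triple of copies, one from each source, such that each party's wiring pairs the two of them that it receives.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large $k$, the triangle network has a quantum distribution $P_k$, with five outcomes per party and $\delta(P_k)\ge ck^{-3}$, that has the following property. Suppose that either $N\le k$ or each party has at most $k$ allowed wirings. Then there is a factorisable model in which, for all allowed wirings, the outcomes on the closed triangles are independent with law $P_k$.*

Two standard reductions extend the reach of Theorems 1 and 2, at the price of enlarging the experiment.

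*Latent nodes with parents.* Suppose a latent node $u$ applies a finite-dimensional quantum channel. Add a maximally entangled source along each edge leaving $u$, let $u$ teleport its outputs, and declare $u$ observed, with its Bell-measurement results as its value. Its children apply the corrections. After doing this for every such node, all latent nodes are parentless and $P$ is a marginal of the new distribution. A classical model of the new distribution gives one of $P$, because $u$ can sample the added sources itself and forward them. So Theorem 1 applies whenever $P$ is nonclassical.

*Observed parents.* Delete the edges between parties. Supply each $v$ with a uniform $y_v$ from a new classical source, shared with a new party that reports it. The result is a network. Conditioning a classical model of this network on the reported values gives response functions $P(a_v\mid y_v,\lambda_{S(v)})$ that satisfy (1) for $P$. So the new distribution is nonclassical if $P$ is, and Theorem 2 applies to it.

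## 5 Example scenario based on the triangle network

Let Alice receive sources 1 and 2, Bob sources 2 and 3, and Charlie sources 3 and 1. Let $P$ be the nonclassical distribution of Renou *et al.* [6], which uses three maximally entangled qubit pairs and one fixed four-outcome measurement per party.

The parties now choose delays $d_A,d_B,d_C\in\mathbb Z_N$. Alice measures copy $j$ of source 1 together with copy $j+d_A$ of source 2, obtaining $A(j)$. Bob and Charlie act likewise, in cyclic order. The delays are consistent when $d_A+d_B+d_C=0$, and then $F$ is the frequency vector of the triples
$$
\big(A(j),\,B(j+d_A),\,C(j+d_A+d_B)\big),\qquad j\in\mathbb Z_N .
$$
Inequality (7) becomes
$$
\frac1{N^2}\sum_{d_A+d_B+d_C=0}\mathbb E\big[\|F-P\|^2\;\big|\;d_A,d_B,d_C\big]\ \ge\ \delta(P)^2 .
\tag{11}
$$
This is a tripartite Bell inequality with $N$ settings per party, and the rewired experiment gives a value below $1/N$. If $P$ is at total variation distance $\eta$ from $\mathcal L$, then $\delta(P)\ge\eta/4$, so $N\ge16/\eta^2$ suffices for a violation.

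The same example shows why Theorem 2 uses shuffles. Take $N$ even, and let each party output the parity of $j$, in the manner of the memory attacks of Ref. [9]. Without rewiring, this gives the nonclassical frequencies $F=\frac12e_{000}+\frac12e_{111}$. With random consistent delays, the mean of $F$ is uniform and hence classical. But the nonclassical value still occurs with probability $1/4$, namely when all three delays are even. With shuffles, Theorem 2 makes this value exponentially unlikely for every strategy.

## 6 Proofs

The bounds (7) and (9) are linear in the phenomenon, so it suffices to prove them for a deterministic model $A_v=f_v(w_v,y_v)$. In such a model the outcome of $v$ in run $t$ is
$$
a_v^t(\sigma,y_v)=f_v\big(w_v(\sigma),y_v\big)\big(\sigma_{s_v}(t)\big).
\tag{12}
$$
For $h\in H$, write $\sigma h=(\sigma_1h,\dots,\sigma_nh)$.

**Lemma 1.** *The outcome $a^t_v(\sigma,y_v)$ depends on $\sigma$ only through $\sigma_{S(v)}$, and*
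$$
a_v^t(\sigma h,y_v)=a_v^{h(t)}(\sigma,y_v).
\tag{13}
$$

**Proof of Lemma 1.** Only the $\sigma_s$ with $s\in S(v)$ occur in (4) and (12). Equation (13) follows from $w_v(\sigma h)=w_v(\sigma)$. $\square$

### Proof of Theorem 1

**Step 1.** Let $\sigma$ be uniform on $H^n$, and define
$$
Q(b)=\Pr\big[a^0_v(\sigma,b_{\mathrm{Pa}(v)})=b_v\ \text{for all }v\big].
$$
By the first part of Lemma 1, this has the form (1), with the independent variables $\sigma_s$ as sources and with deterministic responses. Hence $Q\in\mathcal L$.

**Step 2.** Given $t$, choose $h\in H$ with $h(0)=t$. Since $\sigma h$ is also uniform, (13) shows that $Q(b)$ is unchanged when run $0$ is replaced by run $t$. So, under the settings in the term $b$ of (6), the mean of $F(b)$ is $Q(b)$. Jensen's inequality gives
$$
\mathcal B_P\ge\sum_b\big(Q(b)-P(b)\big)^2\ge\delta(P)^2 .
$$

**Step 3.** In the rewired experiment with consistent wirings, different runs measure disjoint copies and are independent. When $y_v=b_{\mathrm{Pa}(v)}$ for all $v$, each run yields $b$ with probability $P(b)$, by (2). The term $b$ of (6) is therefore $P(b)(1-P(b))/N$. Summing over $b$ gives (8). $\square$

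If the apparatus realises $P'$ in place of $P$, Step 3 gives $\|P'-P\|^2+(1-\|P'\|^2)/N$. The violation therefore tolerates noise. Taking $P'$ to be a nearest classical distribution shows that (7) is tight to within $1/N$.

**Proof of Corollaries 1–3.** If $P$ is classical, let $\Lambda$ consist of $N$ independent samples of each source, and let each party apply its response function to the samples grouped by its wiring. This is a factorisable model of $P^{[N]}$. Conversely, $P^{[N]}$ has the value (8), so its factorisability for all $N$ forces $\delta(P)=0$. With Proposition 1, this proves Corollary 1.

Corollary 2 follows from Theorem 1 and Proposition 2. Corollary 3 follows from Theorem 1 because the rewired experiment consists of local measurements on $\rho^{\otimes N}$. $\square$

### Proof of Theorem 2

Fix a deterministic model, and put
$$
W=\{\sigma:F(\sigma)\in\mathcal K\},\qquad p=\Pr[\sigma\in W],\qquad m=\lceil9/\varepsilon^2\rceil .
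$$
We bound, from below and from above, the probability that a random $m\times\dots\times m$ grid of shuffles lies inside $W$. Counting such grids goes back to Erdős [19], and is used in the parallel repetition of free games [20].

Draw independent uniform shuffles $\sigma_s^{(i)}$ for $s=1,\dots,n$ and $i\in\mathbb Z_m$. For $\boldsymbol i\in\mathbb Z_m^n$, let
$$
\sigma^{\boldsymbol i}=\big(\sigma_1^{(i_1)},\dots,\sigma_n^{(i_n)}\big).
$$
Let $E$ be the event that all $m^n$ of these points lie in $W$.

**Step 1.** We show that
$$
\Pr[E]\ge p^{\,m^n}.
\tag{14}
$$
Let $p_s$ be the probability that $\sigma^{\boldsymbol i}\in W$ for all $\boldsymbol i$ with $i_{s+1}=\dots=i_n=0$. Thus $p_0=p$ and $p_n=\Pr[E]$.

The event defining $p_s$ is the intersection of $m$ events, one for each value of $i_s$. Conditionally on the shuffles of all sources other than $s$, these events are independent and have a common probability $Z$. Hence $p_s=\mathbb E[Z^m]\ge(\mathbb E Z)^m=p_{s-1}^m$, which gives (14).

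**Step 2.** Put $u^t(\sigma)=e_{a^t(\sigma)}-F(\sigma)$. With $\boldsymbol 1=(1,\dots,1)$, define
$$
Y_{\boldsymbol i}=\frac1N\sum_t\Big\|\frac1m\sum_{j\in\mathbb Z_m}u^t\big(\sigma^{\boldsymbol i+j\boldsymbol 1}\big)\Big\|,
\qquad
\bar Y=\frac1{m^n}\sum_{\boldsymbol i}Y_{\boldsymbol i}.
$$
We show that $E$ implies $\bar Y\ge\varepsilon$. Fix a grid in $E$, and let
$$
Q_t=\frac1{m^n}\sum_{\boldsymbol i}e_{a^t(\sigma^{\boldsymbol i})},
\qquad
\bar F=\frac1{m^n}\sum_{\boldsymbol i}F(\sigma^{\boldsymbol i}).
$$
By Lemma 1, each $Q_t$ is classical, with source $s$ emitting a uniform index $i_s$. By convexity, $\bar F\in\mathcal K$. The map $\boldsymbol i\mapsto\boldsymbol i+j\boldsymbol 1$ permutes the grid, so for every $t$,
$$
\varepsilon\le\|Q_t-\bar F\|
=\Big\|\frac1{m^n}\sum_{\boldsymbol i}\frac1m\sum_ju^t\big(\sigma^{\boldsymbol i+j\boldsymbol 1}\big)\Big\|.
$$
Applying the triangle inequality to the sum over $\boldsymbol i$, and averaging over $t$, gives $\bar Y\ge\varepsilon$.

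**Step 3.** We now drop the condition $E$, and show that for every $\boldsymbol i$ and every $\theta\ge0$,
$$
\mathbb E\,e^{\theta Y_{\boldsymbol i}}\le\exp\!\Big(\frac{\theta\varepsilon}3+\frac{\theta^2}{mN}\Big).
\tag{15}
$$
The $m$ points $\omega_j=\sigma^{\boldsymbol i+j\boldsymbol 1}$ use disjoint sets of shuffles, so they are independent and uniform. Their joint law is unchanged if each $\omega_j$ is replaced by $\omega_jh_j$, where the $h_j$ are further independent uniform shuffles. By (13), $u^t(\omega_jh_j)=u^{h_j(t)}(\omega_j)$. It therefore suffices to prove (15), for arbitrary fixed $\omega_j$, for the variable
$$
Y=\frac1N\sum_t\Big\|\frac1m\sum_ju^{h_j(t)}(\omega_j)\Big\|.
$$
For each $t$, the $m$ vectors in the inner sum are independent and have mean zero. Their mean square norms are $1-\|F(\omega_j)\|^2\le1$. Hence $\mathbb EY\le m^{-1/2}\le\varepsilon/3$.

For the fluctuations we use the usual martingale for random permutations [21]. Exchanging two values of one $h_j$ alters two terms of the sum over $t$. It thus changes $Y$ by at most $\Delta=2\sqrt2/(mN)$. Reveal the $mN$ values $h_j(t)$ one at a time. At any step, the completions of two possible values are in bijection through one such exchange. So each increment of the conditional expectation of $Y$ lies, given the past, in an interval of length $\Delta$.

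Hoeffding's lemma [22] states that a mean-zero variable $D$ confined to an interval of length $\Delta$ satisfies $\mathbb Ee^{\theta D}\le e^{\theta^2\Delta^2/8}$. Applying it to each increment gives
$$
\mathbb E\,e^{\theta(Y-\mathbb EY)}\le e^{mN\theta^2\Delta^2/8}=e^{\theta^2/(mN)},
$$
which proves (15).

**Step 4.** By convexity of the exponential, (15) also holds for $\bar Y$. Markov's inequality with $\theta=mN\varepsilon/3$ gives
$$
\Pr[\bar Y\ge\varepsilon]\le e^{-mN\varepsilon^2/9}\le e^{-N}.
$$
Steps 1 and 2 now yield $p^{\,m^n}\le e^{-N}$, which is (9).

Finally, $F$ has at most $(N+1)^{|\mathcal O|}$ possible values. Applying (9) to each single value at distance at least $\varepsilon$ from $\mathcal L$ gives (10). $\square$

**Proof of Corollary 4.** Write $\delta=\delta(P)$, and let $\mathcal K$ be the set of distributions within $\delta/2$ of $P$. In the simulation $\mathbb E\|F-P\|^2\le1/N$, so $F\in\mathcal K$ with probability $p\ge1-4/(N\delta^2)$.

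Now draw $\Lambda$ and $\sigma$ independently from their marginals, keeping the same response functions (extended arbitrarily where they were undefined). This model is factorisable, so by Theorem 2 it has $F\in\mathcal K$ with probability $p'\le e^{-\kappa N}$. The relative entropy of the simulation with respect to this model is $I(\Lambda:\sigma)$. By data processing, and since $\kappa\le\delta^2/36$,
$$
I(\Lambda:\sigma)\ge p\ln\frac1{p'}-\ln2\ge\kappa N-\frac19-\ln2\ge\kappa N-1 .
$$
For a communication protocol, let $\Lambda$ consist of all its randomness together with the transcript. The randomness is independent of $\sigma$, so $I(\Lambda:\sigma)\le\ell\ln2$. $\square$

### Proof of Theorem 3

We place a nonclassical distribution inside a rare event, using sources that usually fail. Networks with failing sources were studied in Ref. [23].

**Step 1.** Fix a nonclassical quantum triangle distribution $Q$ on $\{1,2,3,4\}^3$ with full support. By Proposition 1, one is obtained by adding a little local noise to the distribution of Ref. [6]. Write $Q_v$ for its marginals. All implied constants below depend only on $Q$.

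Put $q=1/(2k)$. Let each source also emit a classical bit that equals 1 with probability $q$. A party reports its $Q$-outcome if both its bits are 1, and reports 0 otherwise. Call the resulting distribution $P^0$.

The *weight* of $\tau\in\{0,\dots,4\}^3$ is its number of nonzero entries. Write $(v,\alpha)$ for the triple of weight one with entry $\alpha$ at $v$. Then
$$
P^0(v,\alpha)=q^2(1-q)Q_v(\alpha),
$$
while $P^0(\tau)=0$ for weight two and $P^0(\tau)=q^3Q(\tau)$ for weight three.

**Step 2.** We perturb $P^0$ into a max-infinitely divisible distribution [24]. Order triples coordinatewise. For real numbers $(r_\tau)_{\tau\ne0}$, define
$$
(Tr)(z)=\sum_{\tau\not\le z}r_\tau .
$$
Since $(Tr)(0)-(Tr)(z)=\sum_{0\ne\tau\le z}r_\tau$, the linear map $T$ is injective. By counting dimensions, it maps onto the functions that vanish at $(4,4,4)$.

Let $G(z)=\sum_{\tau\le z}P^0(\tau)$. Then $1-G=TP^0=O(q^2)$, and so $-\ln G=TP^0+O(q^4)$. Therefore
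$$
G=\exp(-Tr^0),\qquad r^0_\tau=P^0(\tau)+O(q^4).
$$
For small $q$, the numbers $r^0_\tau$ are positive at weights one and three. At weight two they are at least $-Cq^4$, for some constant $C$.

For each $\tau$ of weight two, let the source joining the two parties concerned emit an independent flag with probability $1-e^{-Cq^4}$. On seeing the flag, each of these parties replaces its outcome $a_v$ by $\max(a_v,\tau_v)$. This defines a quantum distribution $P_k$ with $\|P_k-P^0\|=O(q^4)$.

The distribution function of $P_k$ is $\exp(-Tr)$, where $r_\tau=r^0_\tau+Cq^4$ at weight two and $r_\tau=r^0_\tau$ otherwise. All the $r_\tau$ are nonnegative. Hence $P_k$ is the law of the coordinatewise maximum
$$
\max\{\tau:Z_\tau>0\},
\tag{16}
$$
where the $Z_\tau$ are independent Poisson variables with means $r_\tau$, and the empty maximum is $0$.

**Step 3.** We construct the factorisable model. Let $\mathcal T$ be the set of triples of copies that are closed under some allowed wirings. Let $e$ be a pair of copies, one from each source of party $v$, and let $\deg(e)$ be the number of triples in $\mathcal T$ that contain it. The third copy has $N$ possible labels, and it is determined by $e$ and the wiring of one other party. Under either hypothesis of the theorem, $\deg(e)\le k$.

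Let $\gamma_{v,\alpha}$ be the sum of the $r_\tau$ of weight three with $\tau_v=\alpha$. Let $\Lambda$ consist of the following independent Poisson variables, each of which has a *type*.

- Each triple in $\mathcal T$ carries one variable of each type $\tau$ of weight three, with mean $r_\tau$.
- Each copy of a source carries one variable of each type $\tau$ of weight two supported on that source's parties, with mean $r_\tau$.
- Each pair $e$ at party $v$ carries one variable of each type $(v,\alpha)$, with mean $r_{(v,\alpha)}-(\deg(e)-1)\gamma_{v,\alpha}$.

The last means are nonnegative for large $k$, because
$$
r_{(v,\alpha)}=q^2Q_v(\alpha)(1+O(q)),\qquad k\gamma_{v,\alpha}=\tfrac12q^2Q_v(\alpha)(1+O(q)).
$$
When its wiring contains $e$, party $v$ inspects the variables on $e$, on the two copies in $e$, and on the triples containing $e$. It outputs the largest $\tau_v$ among the types of the nonzero variables, or 0 if there are none.

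Consider a closed triangle, with pair $e$ at party $v$. Each of the $\deg(e)-1$ other triples through $e$ contains neither of the triangle's other two pairs. Within this triangle, its variables therefore act as variables of weight one at $v$. They bring the total mean of type $(v,\alpha)$ up to $r_{(v,\alpha)}$. So the outcome of the triangle has the law (16).

Distinct closed triangles under the same wirings share no copy. No triple can then contain a pair from each of them. Their outcomes thus depend on disjoint sets of variables and are independent.

**Step 4.** It remains to show that $\liminf_k\delta(P_k)/q^3>0$. We use the entropic stability argument for the Loomis–Whitney inequality [25]. Suppose, to the contrary, that along a subsequence there are classical distributions $R_k$ with $\|R_k-P^0\|=o(q^3)$. Realise $R_k$ with finite sources of product law $\pi$ and deterministic responses.

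Let $E_v$ be the event that the outcome of $v$ is nonzero, and let $\mu$ be $\pi$ conditioned on $\bigcap_vE_v$. We have
$$
\pi(E_v)=q^2(1+o(1)),\qquad\pi\Big(\bigcap_vE_v\Big)=q^3(1+o(1)),
$$
and the law of the outcomes under $\mu$ tends to $Q$. If $s,s'$ are the sources of $v$, the marginal $\mu_{ss'}$ is supported on $E_v$. The relative entropies therefore satisfy
$$
D(\mu\|\pi)=3\ln\tfrac1q+o(1),\qquad D(\mu_{ss'}\|\pi_{ss'})\ge2\ln\tfrac1q-o(1).
\tag{17}
$$
Let $J=D(\mu\|\mu_1\times\mu_2\times\mu_3)$ and $D_s=D(\mu_s\|\pi_s)$, and let $I_{ss'}$ be the mutual information of $\lambda_s$ and $\lambda_{s'}$ under $\mu$. The left sides of (17) equal $J+D_1+D_2+D_3$ and $I_{ss'}+D_s+D_{s'}$. Subtracting the three pair expressions from twice the first gives
$$
2J-(I_{12}+I_{23}+I_{31})\le o(1).
$$
On the other hand, $J=I_{12}+I(\lambda_3:\lambda_1\lambda_2)\ge I_{12}+I_{23}$, and similarly for the cyclic permutations. Hence $I_{12}+I_{23}+I_{31}\le\frac32J$, and so $J=o(1)$.

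By Pinsker's inequality, $\mu$ is within $o(1)$ of $\mu_1\times\mu_2\times\mu_3$ in total variation. Apply the same responses to this product measure, replacing the outcome 0 by 1. This gives classical distributions that tend to $Q$, contradicting $\delta(Q)>0$. $\square$

## 7 Conclusion

We have shown that a distribution in a connected network is nonclassical exactly when sufficiently many rewired copies of it are Bell-nonlocal. More generally, every finite-outcome quantum violation of a classical causal structure with parentless sources yields a Bell violation with the same states and measurements.

This gives an answer to the question raised in Ref. [4]. The statistics of a single triangle can have a faithful classical explanation. The apparatus that produces them has none, once delay lines are added to it. By Theorem 3, what remains of the distinction is that the number of copies and wirings needed for $P^{[N]}$ to be nonlocal can be arbitrarily large. The results do not say that network correlations can be generated from Bell tests on the individual sources, which is a separate question [26].

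The results also change the assumptions on which network experiments rest. Source independence and the absence of memory can be replaced by locality and free choice of the wiring, for every nonclassical distribution. This is consistent with the impossibility result of Ref. [9], because the wiring is an input.

The bounds are not yet practical. The parties must store or delay up to $N$ systems per source, and the exponent in Theorem 2 deteriorates with the number of sources. In networks with cycles, Theorem 2 also uses correlated settings, whereas Theorem 1 allows independent ones at polynomial cost. For the five-outcome triangle, the worst-case number of copies lies between the orders $\delta^{-1/3}$ and $\delta^{-2}$, and we do not know the true exponent. It also remains open which frequencies can occur under shuffles when $\Lambda$ is replaced by an arbitrary entangled state.

## References

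[1] J. S. Bell, On the Einstein Podolsky Rosen paradox, Physics **1**, 195 (1964).

[2] C. J. Wood and R. W. Spekkens, The lesson of causal discovery algorithms for quantum correlations, New J. Phys. **17**, 033002 (2015).

[3] E. G. Cavalcanti, Classical causal models for Bell and Kochen-Specker inequality violations require fine-tuning, Phys. Rev. X **8**, 021018 (2018).

[4] J. C. Pearl and E. G. Cavalcanti, Classical causal models cannot faithfully explain Bell nonlocality or Kochen-Specker contextuality in arbitrary scenarios, Quantum **5**, 518 (2021), arXiv:1909.05434.

[5] T. Fritz, Beyond Bell's theorem: correlation scenarios, New J. Phys. **14**, 103001 (2012).

[6] M.-O. Renou, E. Bäumer, S. Boreiri, N. Brunner, N. Gisin and S. Beigi, Genuine quantum nonlocality in the triangle network, Phys. Rev. Lett. **123**, 140401 (2019).

[7] A. Tavakoli, A. Pozas-Kerstjens, M.-X. Luo and M.-O. Renou, Bell nonlocality in networks, Rep. Prog. Phys. **85**, 056001 (2022).

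[8] S. Khanna, M. F. Pusey and R. Colbeck, Spurious quantum correlations, arXiv:2609.04157.

[9] M. Weilenmann, C. Budroni and M. Navascués, Memory attacks in network nonlocality and self-testing, arXiv:2402.12318.

[10] M. Plávala, Randomized routing: ruling out classical networks without trusting source independence, arXiv:2611.20866.

[11] F. Moradi Kalarde *et al.*, Fermions are fundamentally more nonlocal than Bosons, arXiv:2606.12363.

[12] E. Wolfe, R. W. Spekkens and T. Fritz, The inflation technique for causal inference with latent variables, J. Causal Inference **7**(2) (2019).

[13] M. Navascués and E. Wolfe, The inflation technique completely solves the causal compatibility problem, J. Causal Inference **8**, 70 (2020).

[14] T. Van Himbeeck *et al.*, Quantum violations in the Instrumental scenario and their relations to the Bell scenario, Quantum **3**, 186 (2019).

[15] I. Šupić, J.-D. Bancal and N. Brunner, Quantum nonlocality in networks can be demonstrated with an arbitrarily small level of independence between the sources, Phys. Rev. Lett. **125**, 240403 (2020).

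[16] J. Henson, R. Lal and M. F. Pusey, Theory-independent limits on correlations from generalized Bayesian networks, New J. Phys. **16**, 113043 (2014).

[17] D. Rosset, N. Gisin and E. Wolfe, Universal bound on the cardinality of local hidden variables in networks, Quantum Inf. Comput. **18**, 910 (2018).

[18] J. Barrett and N. Gisin, How much measurement independence is needed to demonstrate nonlocality?, Phys. Rev. Lett. **106**, 100406 (2011).

[19] P. Erdős, On extremal problems of graphs and generalized graphs, Israel J. Math. **2**, 183 (1964).

[20] J.-Y. Cai, A. Condon and R. J. Lipton, On games of incomplete information, Theor. Comput. Sci. **103**, 25 (1992).

[21] B. Maurey, Construction de suites symétriques, C. R. Acad. Sci. Paris Sér. A **288**, 679 (1979).

[22] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. **58**, 13 (1963).

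[23] S. Boreiri, N. Brunner and P. Sekatski, Bell nonlocality in quantum networks with unreliable sources, preprint (2025).

[24] A. A. Balkema and S. I. Resnick, Max-infinite divisibility, J. Appl. Probab. **14**, 309 (1977).

[25] D. Ellis, E. Friedgut, G. Kindler and A. Yehudayoff, Geometric stability via information theory, Discrete Analysis 2016:10.

[26] M. Ciudad Alañón, E.-C. Boghiu, P. Abiuso and E. Wolfe, Escaping the shadow of Bell's theorem in network nonlocality, arXiv:2406.15587.
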